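# Most Correlated Arms Identification by Dimension Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Bubeck (2014) showed that the $h$ most correlated of $K$ Gaussian arms can be found with $\tilde O(\mathrm{H_C}+K)$ samples. They asked whether the part of $\mathrm{H_C}$ proportional to $h$ can be reduced on general instances, and they asked for lower bounds on adaptive strategies. We answer both questions with non-asymptotic bounds. We replace $\mathrm{H_C}$ by a quantity $\mathrm{H_B}\le \mathrm{H_C}+K$ that counts linearly independent competitors of the optimal set instead of arms. It can be smaller than each of the two terms of $\mathrm{H_C}$ by a factor of order $h$. Our fixed-budget error exponent is minimax optimal up to a universal constant. The main tool is an estimator that compares all sets in a family of rank $k$ while reading $O(k)$ arms per time step.

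## 1 Introduction

Let $X^1,X^2,\dots$ be independent copies of a centered Gaussian vector $X\in\mathbb R^K$, whose coordinates are called *arms*. Its covariance matrix $\Sigma=(\sigma_{ij})$ is unknown, with unit diagonal and nonnegative entries. At time $t$ an agent uses its past observations to choose a nonempty set of arms, and reads those coordinates of $X^t$. Each coordinate read counts as one *sample*.

Fix $2\le h\le K-1$ and call a set of $h$ arms a *candidate*. Put
$$d_{ij}=1-\sigma_{ij}=\tfrac12\mathbb E(X_i-X_j)^2,\qquad f(B)=\sum_{i,j\in B}d_{ij}.$$
The agent must find the most correlated candidate $S^*$, that is, the minimizer of $f$. We assume that it is unique. There are two settings.

**Fixed-Budget:** The agent may use $n$ samples and then outputs a candidate $\hat S$. It is judged by $\mathbb P_\Sigma(\hat S\ne S^*)$.

**Fixed-Confidence:** The agent must be correct with probability at least $1-\delta$ on every instance. It is judged by a high-probability bound on its number of samples.

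For candidates $A,B$ let $w(B,A)=\sum_{(i,j)\in B^2\setminus A^2}d_{ij}$, so that $f(B)-f(A)=w(B,A)-w(A,B)$. Liu and Bubeck (2014) introduced the ratios
$$\mathcal D(A,B)=\frac{w(B,A)}{w(A,B)}\quad(\text{with }0/0=1),\qquad R_i=\min_{B\ni i}\mathcal D(S^*,B).$$
With $R_{(1)}\le\dots\le R_{(K)}$ and $\alpha(\theta)=\frac12(\log\theta-1+1/\theta)$, their complexity is
$$\mathrm{H_C}=\frac{h}{\alpha(R_{(h+1)})}+\sum_{i=h+1}^K\frac1{\alpha(R_{(i)})}.$$
Their fixed-budget algorithm SR-C satisfies
$$\mathbb P_\Sigma(\hat S\neq S^*)\le K^3\exp\Big(-\frac{c(n-K-1)}{\overline{\log}(K/h)\,\mathrm{H_C}}\Big),\qquad \overline{\log}(K/h)=1+\sum_{i=h+1}^K\frac1i, \tag{1}$$
and their fixed-confidence algorithm SE-C uses $\tilde O(\mathrm{H_C}+K)$ samples. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\tilde O$ hides logarithmic factors.

Both algorithms sample all $h$ optimal arms until the end. An arm known to be optimal cannot simply be set aside, because its correlations still enter every remaining comparison.

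We view rejecting arm $i$ as learning the linear constraint $x_i=0$ on the vector $x=\mathbf 1_{S^*}$. Accepting it is the constraint $x_i=1$, and learning that two arms go together is $x_i=x_j$. We show that every linear constraint lowers the cost of sampling, whatever its form.

Define the gap of $B$ relative to $A$, and the gap of $B$, by
$$g(A,B)=\frac{f(B)-f(A)}{w(B,A)+w(A,B)}=\frac{\mathcal D(A,B)-1}{\mathcal D(A,B)+1},\qquad \Delta(B)=\max_A g(A,B)\in[0,1].$$
Here $g=0$ if the first denominator vanishes. Only $S^*$ has gap $0$. The *rank* $\operatorname{rk}\mathcal G$ of a family of candidates is the dimension of the span of their indicator vectors. The family of all candidates has rank $K$. Set
$$\mathcal F(\eta)=\{B:\Delta(B)\le\eta\},\qquad \Delta_k=\min\{\eta:\operatorname{rk}\mathcal F(\eta)\ge k\},$$
$$\mathrm{H_B}=\sum_{k=2}^K\frac1{\Delta_k^2},\qquad \overline{\mathrm H}=\mathrm{H_B}+K\log^6K .$$
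We have $0<\Delta_2\le\dots\le\Delta_K\le1$.

Our main result, in Section 4, is an algorithm that needs no knowledge of $\Sigma$ and satisfies, for every instance and every budget,
$$\mathbb P_\Sigma(\hat S\ne S^*)\le 24K^3\exp\Big(-\frac{cn}{\overline{\mathrm H}\log K}\Big).$$
Section 5 gives a fixed-confidence algorithm that uses $\tilde O(\mathrm{H_B})$ samples. Both rest on the estimator of Section 2. In Section 3 we prove that $\mathrm{H_B}\le \mathrm{H_C}+K$ and that the gain can be of order $h$. We also prove there that no adaptive strategy improves the exponent above by more than a constant factor on all instances. Section 6 discusses what remains open.

**Remark:** By the greedy algorithm for matroids, $\mathrm{H_B}$ is the maximum of $\sum_{k=2}^K\Delta(B_k)^{-2}$ over all bases $\mathbf 1_{S^*},\mathbf 1_{B_2},\dots,\mathbf 1_{B_K}$ of $\mathbb R^K$. A competitor is therefore charged at most once, whereas $\mathrm{H_C}$ can charge it once for each arm involved.

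### Related Work

The closest work is Liu and Bubeck (2014), from which we take the model, the ratio $\mathcal D$ and the difference-based estimator. To our knowledge, theirs are the best published bounds for this problem. Boda and Prashanth (2019) and Saad, Blanchard and Verzelen (2023) also observe correlated arms jointly, but their objectives are different.

For additive objectives, early acceptance was developed by Kalyanakrishnan et al. (2012), Bubeck, Wang and Viswanathan (2013) and S. Chen et al. (2014). L. Chen et al. (2017) and Katz-Samuels et al. (2020) go beyond per-arm gaps by experimental design. Our elimination schedules follow Even-Dar, Mannor and Mansour (2006) and Karnin, Koren and Somekh (2013). Yang and Tan (2022) shrink the dimension geometrically in linear bandits. These results do not apply here, because our objective is quadratic, the observations are dependent, and errors must be small relative to the unknown $d_{ij}$. Balagopalan et al. (2026) convert fixed-confidence guarantees into fixed-budget ones with logarithmic losses. We argue directly in order to obtain the optimal exponent.

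Our sampling weights adapt those of Lewis (1978), which Talagrand (1990) used to subsample $\ell_1$ norms. The fixed-point iteration and the projection argument follow Cohen and Peng (2015). What we add is one set of weights that serves $K$ differently weighted subspaces at once, and its use for quadratic forms. The intersection of median-of-means intervals is from Devroye et al. (2016). The perturbations in Lemma 3 are those of Bilu and Linial (2012).

Theorems 3 and 4 adapt the arguments of Kaufmann, Cappé and Garivier (2016) and of Carpentier and Locatelli (2016), respectively. Theorem 5 shows that an analysis as $\delta\to0$, in the style of Garivier and Kaufmann (2016), can miss a factor of order $K$ in this problem. For related effects in other models, see Simchowitz, Jamieson and Recht (2017) and L. Chen et al. (2017).

## 2 Gap Estimators

In this section we estimate the gaps within a family of rank $k$ using $O(k)$ samples per time step. The family may contain exponentially many candidates and may involve all the arms.

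### 2.1 Pilot Estimator

A *pilot of length $m$* reads $m$ full vectors and computes the difference-based estimates
$$\tilde d_{ij}=\frac1{2m}\sum_{s=1}^m(X^s_i-X^s_j)^2 .$$
The variable $m\tilde d_{ij}$ is $d_{ij}$ times a $\chi^2_m$ variable. Chernoff's bound (Liu and Bubeck, 2014, Appendix A) gives, for $\theta\ge 1$,
$$\mathbb P\big(\exists\, i,j:\ \tilde d_{ij}\notin[d_{ij}/\theta,\ \theta d_{ij}]\big)\le K^2e^{-m\alpha(\theta)}. \tag{2}$$
The pilot is *good* if all its entries lie in these intervals for $\theta=1.1$.

Let $\tilde w$ and $\tilde{\mathcal D}$ be $w$ and $\mathcal D$ computed from $\tilde d$. We will estimate
$$\tilde g(A,B)=\frac{f(B)-f(A)}{\tilde w(B,A)+\tilde w(A,B)} .$$
Quotients with this denominator are read as $0$ when it vanishes. For a good pilot, $\tilde g(A,B)$ equals $g(A,B)$ times a factor in $[1/1.1,\,1.1]$.

### 2.2 Sampling Weights

**Lemma 1.** *Fix a pilot and a subspace $V\subset\mathbb R^K$ of dimension $k\ge1$. For $j\in[K]$ let $V_j=\{(\phi_i\tilde d_{ij})_{i}:\phi\in V\}$. There exist $p\in(0,1]^K$ with $\sum_ip_i\le10k$, and vectors $u^{ij}\in\mathbb R^K$ for $i,j\in[K]$, such that*
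$$y=\sum_i y_i\,u^{ij}\ \text{ for all }y\in V_j,\qquad |u^{ij}_\ell|\le p_\ell,\qquad \sum_\ell\frac{(u^{ij}_\ell)^2}{p_\ell}\le1. \tag{3}$$

**Proof.** For $p\in[1/K,1]^K$ define $N_p(y)=(\sum_\ell y_\ell^2/p_\ell)^{1/2}$ and
$$T_i(p)=\max\Big\{\frac1K,\ \sup_{j,\ y\in V_j\setminus\{0\}}\frac{|y_i|}{N_p(y)}\Big\}.$$
Since $|y_i|\le\sqrt{p_i}\,N_p(y)$, the map $T$ sends $[1/K,1]^K$ into itself. If $p\le p'\le\lambda p$ coordinatewise, then $T(p)\le T(p')\le\sqrt\lambda\,T(p)$. So $T$ is monotone and continuous, and its iterates from $(1,\dots,1)$ decrease to a fixed point $p$.

To bound $\sum_ip_i$, take auxiliary independent standard Gaussians $\zeta_s$ and set $Z_i=(2m)^{-1/2}\sum_{s\le m}\zeta_sX^s_i$. With the pilot fixed,
$$\mathbb E(Z_i-Z_j)^2=\tilde d_{ij},\qquad \mathbb E(Z_i-Z_j)^4=3\tilde d_{ij}^2 .$$
The vectors $(\phi_\ell Z_\ell^r/\sqrt{p_\ell})_\ell$, for $\phi\in V$ and $r\in\{0,1,2\}$, span a space of dimension at most $3k$. Let $\tau_1,\dots,\tau_K$ be the diagonal entries of the orthogonal projector onto this space. Then $\sum_i\tau_i\le3k$, and $|x_i|\le\sqrt{\tau_i}\,\|x\|_2$ for each $x$ in the space.

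For every $j$ and every $\phi\in V$, the space contains $x=(\phi_\ell(Z_\ell-Z_j)^2/\sqrt{p_\ell})_\ell$. Apply the last inequality to this $x$, take expectations, and use Cauchy–Schwarz. With $y=(\phi_\ell\tilde d_{\ell j})_\ell$ this gives
$$\frac{|y_i|}{\sqrt{p_i}}\le\sqrt{\mathbb E\tau_i}\cdot\sqrt3\,N_p(y).$$
As $p=T(p)$, either $p_i=1/K$ or $p_i^2\le3p_i\mathbb E\tau_i$. Hence $\sum_ip_i\le1+9k\le10k$.

Finally, fix $j$ and let $(e^r)$ be an orthonormal basis of $V_j$ for the Euclidean norm $N_p$. Put $\kappa(i,\ell)=\sum_re^r_ie^r_\ell$ and $u^{ij}_\ell=\kappa(i,\ell)/p_i$. Expanding $y$ in this basis gives the first part of (3). Also $\kappa(i,i)=\sup_{y\in V_j\setminus\{0\}}y_i^2/N_p(y)^2\le p_i^2$. Therefore $|\kappa(i,\ell)|\le p_ip_\ell$ and $N_p(u^{ij})^2=\kappa(i,i)/p_i^2\le1$, which are the other two parts. ∎

### 2.3 Subspace Estimator

The estimator is given in Figure 1. The universal constant $C_1$ is fixed in the proof of Theorem 1.

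> **Input:** a pilot, a family $\mathcal G$ of rank $k$, and a number of steps $t$. Let $q=\lceil2\log(2K)\rceil$.
>
> (1) Take $p$ from Lemma 1 with $V=\operatorname{span}\{\mathbf 1_B:B\in\mathcal G\}$. Draw independent sets $I_1,J_1,\dots,I_t,J_t$, each containing every arm $i$ independently with probability $p_i$. If $t<q^7$, or if their sizes add up to more than $40kt$, return $\hat g=0$.
>
> (2) At step $s$, read the arms $I_s\cup J_s$ of a fresh vector $X$, and form the matrix
> $$Y^s_{ij}=\frac{\mathbf 1\{i\in I_s,\ j\in J_s\}}{p_ip_j}\cdot\frac{(X_i-X_j)^2}2 .$$
>
> (3) For each $b=1,\dots,\lfloor t/q^7\rfloor$, form $b$ disjoint blocks of $\lfloor t/b\rfloor$ steps. Write $\bar Y$ for the average of $Y^s$ over a block. For $A,B\in\mathcal G$, take the median over the blocks of
> $$\frac{\mathbf 1_B^\top\bar Y\mathbf 1_B-\mathbf 1_A^\top\bar Y\mathbf 1_A}{\tilde w(B,A)+\tilde w(A,B)}.$$
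> Let $\mathcal I_b(A,B)$ be the closed interval of radius $\rho_b=C_1\sqrt{bq/t}$ around this median.
>
> **Output:** for each $A,B\in\mathcal G$, the midpoint $\hat g(A,B)$ of $\bigcap_{b\ge b_0}\mathcal I_b(A,B)$, where $b_0$ is the least index that makes this intersection nonempty.

**Figure 1:** The subspace estimator.

**Theorem 1.** *The subspace estimator uses at most $40kt$ samples. There is a universal constant $C_0$ such that, given a good pilot, for every $0<\eta\le\log^{-3}K$,*
$$\mathbb P\big(\exists\, A,B\in\mathcal G:\ |\hat g(A,B)-\tilde g(A,B)|>\eta/8\big)\le23K^2\exp(-t\eta^2/C_0).$$

**Proof.** The sample bound holds by construction. The total size of the sets is a sum of independent Bernoulli variables with mean at most $20kt$. It exceeds $40kt$ with probability at most $\exp(20(e-1)kt-40kt)\le e^{-t}$. We analyze the estimator without this cap and add $e^{-t}$ at the end.

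The individual entries of $Y^s$ can have very large variance. We show that, as a bilinear form on $V$, the matrix $Y^s$ coincides with an unobserved matrix whose entries all have small moments.

**Step One: an equivalent matrix.** Consider a single step. Put $\xi_\ell=\mathbf 1\{\ell\in I_s\}/p_\ell$ and $\xi'_\ell=\mathbf 1\{\ell\in J_s\}/p_\ell$. Let $W_{ij}=(X_i-X_j)^2/(2\tilde d_{ij})$. If $\tilde d_{ij}=0$, then $d_{ij}=0$ and $X_i=X_j$ almost surely, and we set $W_{ij}=0$. Define
$$W'_{ij}=W_{ij}+\sum_\ell u^{ij}_\ell(\xi_\ell-1)W_{\ell j},\qquad W''_{ij}=W'_{ij}+\sum_\ell u^{ji}_\ell(\xi'_\ell-1)W'_{i\ell}.$$
The first part of (3) gives
$$\sum_iy_iW'_{ij}=\sum_iy_i\xi_iW_{ij}\quad(y\in V_j),\qquad \sum_jy_jW''_{ij}=\sum_jy_j\xi'_jW'_{ij}\quad(y\in V_i).$$
Let $\phi,\psi\in V$. Applying the second identity and then the first,
$$\sum_{i,j}\phi_i\psi_j\tilde d_{ij}W''_{ij}=\sum_{i,j}\phi_i\psi_j\tilde d_{ij}\xi'_jW'_{ij}=\sum_{i,j}\phi_i\psi_j\tilde d_{ij}\xi_i\xi'_jW_{ij}=\phi^\top Y^s\psi. \tag{4}$$
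The vectors $X,\xi,\xi'$ are independent and $\mathbb E\xi_\ell=\mathbb E\xi'_\ell=1$. Hence $\tilde d_{ij}\mathbb EW''_{ij}=\tilde d_{ij}\mathbb EW_{ij}=d_{ij}$.

**Step Two: moments.** Write $\|\cdot\|_r$ for the $L^r$ norm, with $r\ge2$. Let $u$ be one of the vectors of Lemma 1, and let the variables $(F_\ell)$ be independent of $\xi$. By (3), $u_\ell(\xi_\ell-1)$ is centered, is bounded by $1$ in absolute value, and has variance at most $\omega_\ell=u_\ell^2/p_\ell$. Moreover $\sum_\ell\omega_\ell\le1$, so
$$\Big(\sum_\ell\omega_\ell F_\ell^2\Big)^{1/2}\le\Big(\sum_\ell\omega_\ell|F_\ell|^r\Big)^{1/r}.$$
Apply Lemma 4 conditionally on $F$, and then average over $F$. We obtain
$$\Big\|\sum_\ell u_\ell(\xi_\ell-1)F_\ell\Big\|_r\le Cr\max_\ell\|F_\ell\|_r .$$
The same holds for $\xi'$. Each $W_{ij}$ is a $\chi_1^2$ variable times a factor of at most $1.1$, so $\|W_{ij}\|_r\le Cr$. It follows that $\|W'_{ij}\|_r\le Cr^2$. As $W'$ is independent of $\xi'$, we get $\|W''_{ij}\|_r\le Cr^3$.

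Let $\bar W''$ be the average over a block of $N\ge q^7$ steps. Using this moment bound with $r=2$ and $r=q$, Lemma 4 gives
$$\|\bar W''_{ij}-\mathbb EW''_{ij}\|_q\le C\big(\sqrt{q/N}+q^4N^{1/q-1}\big)\le C\sqrt{q/N}.$$
The last inequality holds because $q^{7/2}N^{1/q-1/2}\le q^{7/q}\le C$.

Take $N=\lfloor t/b\rfloor\ge t/(2b)$, and choose $C_1$ so that $\rho_b$ is at least $e^3$ times this bound. Call the block *accurate* if
$$|\tilde d_{ij}\bar W''_{ij}-d_{ij}|\le\rho_b\,\tilde d_{ij}\quad\text{for all }i,j.$$
By Markov's inequality, a block is inaccurate with probability at most $K^2e^{-3q}\le e^{-2q}/4$.

By (4), $\mathbf 1_B^\top\bar Y\mathbf 1_B=\sum_{i,j\in B}\tilde d_{ij}\bar W''_{ij}$ for all $B\in\mathcal G$. When we subtract the same expression for $A$, the pairs in $(A\cap B)^2$ cancel. So on an accurate block, the quotient in Figure 1 is within $\rho_b$ of $\tilde g(A,B)$, simultaneously for all $A,B\in\mathcal G$.

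**Step Three: medians.** For a given $b$, the probability that at least half of the blocks are inaccurate is at most $2^b(e^{-2q}/4)^{b/2}=e^{-bq}$. Otherwise $\tilde g(A,B)\in\mathcal I_b(A,B)$ for all $A,B$.

Let $C_0=\max\{256C_1^2,5^6\}$ and $b^*=\lfloor t\eta^2/(C_0q)\rfloor$. Then $2\rho_{b^*}\le\eta/8$. Also $b^*\le t/q^7$, because $q\le5\log K$.

Suppose $b^*\ge1$. With probability at least $1-2e^{-b^*q}$, every interval with $b\ge b^*$ contains its target. In that case $b_0\le b^*$ for every pair, and so $|\hat g-\tilde g|\le2\rho_{b^*}\le\eta/8$. If $b^*=0$, the failure bound $2e^{-b^*q}$ holds trivially. Finally,
$$2e^{-b^*q}\le2e^qe^{-t\eta^2/C_0}\le22K^2e^{-t\eta^2/C_0},$$
and adding $e^{-t}$ proves the claim. ∎

Both algorithms use the estimator through the *score* $U(B)=\max_{A\in\mathcal G}\hat g(A,B)$.

**Lemma 2.** *Let $0<\eta<1$. Suppose that the pilot is good, that $\mathcal F(\eta)\subset\mathcal G$, and that $|\hat g-\tilde g|\le\eta/8$ on $\mathcal G\times\mathcal G$. Then*
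$$\mathcal F(\eta/2)\subset\{B\in\mathcal G:U(B)\le3\eta/4\}\subset\mathcal F(\eta).$$

**Proof.** If $\Delta(B)\le\eta/2$, then $U(B)\le0.55\eta+\eta/8<3\eta/4$. If $B\in\mathcal G$ and $\Delta(B)>\eta$, Lemma 3 gives $A\in\mathcal F(\eta)\subset\mathcal G$ with $g(A,B)>\eta$. Then $U(B)>\eta/1.1-\eta/8>3\eta/4$. ∎

## 3 The Complexity $\mathrm{H_B}$

### 3.1 Comparison with $\mathrm{H_C}$

The analogy with early acceptance in bandits suggests the target
$$\mathrm H_\pm=\sum_{i=1}^K\frac1{\alpha(R_i^\pm)},\qquad R_i^\pm=\min\{\mathcal D(S^*,B):i\in B\triangle S^*\},$$
in which every optimal arm has its own ratio. The complexity $\mathrm{H_B}$ meets this target.

**Theorem 2.** *On every instance, $\mathrm{H_B}\le K+\mathrm H_\pm\le K+\mathrm{H_C}$.*

**Proof.** We have $R_i^\pm=R_i$ for $i\notin S^*$, and $R_i^\pm\ge R_{(h+1)}$ for $i\in S^*$. This gives the second inequality.

For the first, let $g_i=\min\{g(S^*,B):i\in B\triangle S^*\}$. If $B\in\mathcal F(\eta)$, then $\mathbf 1_B-\mathbf 1_{S^*}$ sums to zero and is supported on $\{i:g_i\le\eta\}$. Hence $\operatorname{rk}\mathcal F(\eta)\le\max\{1,\#\{i:g_i\le\eta\}\}$. For $k\ge2$, it follows that $\Delta_k$ is at least the $k$-th smallest $g_i$.

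With $x=\log R_i^\pm$ we have $g_i=\tanh(x/2)$ and $\alpha(e^x)\le x^2/4$. Thus
$$g_i^{-2}=1+\sinh^{-2}(x/2)\le1+4/x^2\le1+1/\alpha(R_i^\pm).$$
Summing over $i$ finishes the proof. ∎

For $a\in[0,1]^K$, let $\Sigma(a)$ be the one-factor correlation matrix with $\sigma_{ij}=a_ia_j$ for $i\ne j$. The $a_i$ are its *loadings*. In the next two examples, $0<\varepsilon\le1/16$.

**Example 1.** Take $h-1$ loadings equal to $3/4$, one equal to $5/8+\varepsilon$, one equal to $5/8$, and the rest equal to $1/2$. No two arms are perfectly correlated. Here $R_{(h+1)}\le1+C\varepsilon$, so $\mathrm{H_C}\ge ch/\varepsilon^2$. Lemma 5 gives $\mathrm{H_B}\le C(K+\varepsilon^{-2})$.

**Example 2.** Let $K=2h$. Take two independent blocks of $h$ arms, with correlation $3/4$ inside the first and $(3-\varepsilon)/4$ inside the second. Suppose a candidate $B$ has $s$ arms outside a block $A$, where $1\le s\le h/2$. Then $w(B,A)\ge2s(h-s)\ge sh$ and $w(A,B)\le3sh/4$, so $\Delta(B)\ge1/7$.

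Thus $S^*$ is the first block, and the second block has ratio $1+\varepsilon$. It follows that $\mathrm{H_B}\le C(K+\varepsilon^{-2})$. On the other hand, every $R_i^\pm$ is at most $1+\varepsilon$. So $\mathrm H_\pm$ and *each* of the two terms of $\mathrm{H_C}$ are at least $ch/\varepsilon^2$. On this instance, even the sum over suboptimal arms can be avoided.

### 3.2 Lower Bounds

The following bounds hold for all adaptive strategies, including randomized ones. We write $N_i$ for the number of samples of arm $i$.

**Theorem 3.** *Let $a\in[1/2,3/4]^K$ have distinct entries, and let $\delta\le1/4$. Consider a strategy that errs with probability at most $\delta$ on every instance. If on $\Sigma(a)$ it returns $S^*$ within $n$ samples with probability at least $1-\delta$, then $n\ge c\,\mathrm{H_B}\log(1/\delta)$.*

**Proof.** Halt the strategy before it exceeds $n$ samples, and let $\mathcal E$ be the event that it has returned $S^*$. Let $\gamma_i$ be as in Lemma 5.

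Fix an arm $i$. Lower $a_i$ by $3\gamma_i/2$ if $i\in S^*$, and raise it by that amount otherwise. The new loadings lie in $[3/8,7/8]$ and have a unique optimal set, which differs from $S^*$. Under them, $\mathcal E$ has probability at most $\delta$. Lemma 6 gives
$$C\gamma_i^2\,\mathbb E_aN_i\ge(1-\delta)\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).$$
Divide by $\gamma_i^2$, sum over $i$, and use $\mathrm{H_B}\le9\sum_i\gamma_i^{-2}$ from Lemma 5. ∎

These instances realize every sequence of gaps up to constant factors, for every $h$. Given $0<\varepsilon_2\le\dots\le\varepsilon_K\le1$, set $\varepsilon_1=\varepsilon_2$ and $a_i=5/8\pm\varepsilon_i/16$. Use $h$ plus signs, with opposite signs for arms $1$ and $2$. Then $\gamma_i=(\varepsilon_i+\varepsilon_2)/16$. After a small perturbation that breaks ties, Lemma 5 gives $c\varepsilon_k\le\Delta_k\le C\varepsilon_k$.

**Theorem 4.** *For all $K,h,n$ and every strategy with budget $n$, there is an instance $\Sigma$ with*
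$$\mathbb P_\Sigma(\hat S\ne S^*)\ge\frac14\exp\Big(-\frac{Cn}{\overline{\mathrm H}(\Sigma)\log K}\Big).$$

**Proof.** Let $M=K+1-\min\{h,K-h\}>K/2$ and $\varepsilon_k=k/(16M\log^3K)$. If $h\le K/2$, define loadings $a$ by
$$a_1=5/8,\qquad a_k=5/8-\varepsilon_k\ \ (2\le k\le M),\qquad a_i=3/4\ \ (i>M).$$
For $2\le k\le M$, obtain $a^{(k)}$ from $a$ by changing $a_k$ to $5/8+\varepsilon_k$. If $h>K/2$, use the same vectors with every loading $x$ replaced by $5/4-x$.

In both cases, $a$ and $a^{(k)}$ have different optimal sets. Under $a^{(k)}$ we have $\gamma_j\ge\varepsilon_{\max(j,k)}$ for $j\le M$, and $\gamma_j=1/8$ for $j>M$. Also $\sum_{j>k}\varepsilon_j^{-2}\le k/\varepsilon_k^2$ and $K\log^6K\le k/\varepsilon_k^2$. Lemma 5 therefore yields
$$\overline{\mathrm H}(\Sigma(a^{(k)}))\le Ck/\varepsilon_k^2.$$

Let $\mathcal E$ be the event that the strategy returns the optimal set of $a$. If $\mathbb P_a(\mathcal E)<1/2$, the instance $\Sigma(a)$ proves the theorem. Otherwise, since $\sum_{k=2}^M1/k\ge c\log K$, some $k\in\{2,\dots,M\}$ has $\mathbb E_aN_k\le Cn/(k\log K)$. By Lemma 6,
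$$\frac12\log\frac1{\mathbb P_{a^{(k)}}(\mathcal E)}-\log2\le\frac{C\varepsilon_k^2n}{k\log K}\le\frac{Cn}{\overline{\mathrm H}(\Sigma(a^{(k)}))\log K}.$$
Under $a^{(k)}$ the event $\mathcal E$ is an error, which gives the claim. ∎

### 3.3 Lower Bound at Constant Confidence

Order $\mathrm{H_B}$ samples can be necessary even when the coefficient of $\log(1/\delta)$ is about $K$ times smaller. So the limit $\delta\to0$ does not determine the cost of this problem.

**Theorem 5.** *Let $K=2h$ be large enough, and let $0<\varepsilon\le K^{-7}$. There is a family of instances with the following properties.*

1. *Each instance has $cK/\varepsilon^2\le \mathrm{H_B}\le CK/\varepsilon^2$.*
2. *If a strategy returns $S^*$ within $n$ samples with probability at least $1/2$ on each instance, then $n\ge cK/\varepsilon^2$.*
3. *There is a fixed-confidence strategy, valid for all $\Sigma$, that on this family uses at most $C\varepsilon^{-2}\big(K+\log\log(1/\varepsilon)+\log(1/\delta)\big)$ samples with probability at least $1-\delta$.*

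**Proof.** We arrange for the nearly optimal candidates to form an error-correcting code.

**Step One: the code.** Let $\Gamma$ have $m=\lfloor K/(4\log_2K)\rfloor$ rows and $K$ columns, with independent entries uniform in $[K]$. A fixed nonzero $z\in\{0,\pm1\}^K$ satisfies $\Gamma z=0$ with probability at most $K^{-m}\le K2^{-K/4}$. At most $(100e)^{K/50}\le2^{K/6}$ such vectors have $K/50$ or fewer nonzero entries. For large $K$ we can thus fix a $\Gamma$ that annihilates none of them.

The vector $\Gamma\mathbf 1_B$ takes at most $K^{2m}\le2^{K/2}$ values, and there are at least $2^K/(K+1)$ candidates. So for some $v$, the family $\mathcal C=\{B:\Gamma\mathbf 1_B=v\}$ has at least $2^{K/3}$ members. Distinct members satisfy $|B\setminus B'|>K/100$.

**Step Two: the instances.** Let $\mu_i$ be the $i$-th column of $\Gamma$ minus $v/h$, so that $\|\mu_i\|^2\le K^3/4$. Define $\Psi_{ii}=0$ and, for $i\ne j$,
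$$\Psi_{ij}=-K^{-5}\Big(\langle\mu_i,\mu_j\rangle+\frac{\|\mu_i\|^2+\|\mu_j\|^2}{2(h-1)}\Big).$$
Then $|\Psi_{ij}|\le K^{-2}$, so the operator norm of $\Psi$ is at most $1/K$. For each $S\in\mathcal C$, take the instance $\Sigma(a)+\Psi$ with $a_i=\frac12+\varepsilon\mathbf 1\{i\in S\}$. It is positive definite, its off-diagonal entries lie in $[0,1/2]$, and
$$f(B)=h(h-1)-P(B)+K^{-5}\|\Gamma\mathbf 1_B-v\|^2,\qquad P(B)=\sum_{i,j\in B,\ i\ne j}a_ia_j .$$
Exchanging one arm changes $P$ by at most $2\varepsilon(h-1)$. Exchanging an arm outside $S$ for one in $S$ raises $P$ by at least $\varepsilon(h-1)$.

For $B\notin\mathcal C$, the last term of $f(B)$ is at least $K^{-5}\ge\varepsilon K^2$. For $B\in\mathcal C\setminus\{S\}$, more than $K/100$ exchanges separate $B$ from $S$. Hence
$$f(B)-f(S)\ge\varepsilon K^2/400\quad\text{for all }B\ne S. \tag{5}$$
In particular $S^*=S$, and $\Delta_2\ge\varepsilon/200$ because $w\le h^2$.

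Now let $B\in\mathcal C$, let $A$ be any candidate, and put $s=|B\setminus A|$. Then $f(B)-f(A)\le2\varepsilon(h-1)s$ and $w(B,A)+w(A,B)\ge(h-1)s$. So $\mathcal C\subset\mathcal F(2\varepsilon)$. A subspace of dimension $r$ contains at most $2^r$ zero-one vectors, so $\operatorname{rk}\mathcal C\ge K/3$. This proves the first property.

**Step Three: the sample bounds.** Halt a strategy before it exceeds $n$ samples, and run it on the reference matrix $\Sigma(\frac12,\dots,\frac12)+\Psi$. Some $S\in\mathcal C$ is returned with probability at most $2^{-K/3}$. Lemma 6, applied to the instance of $S$ and this reference, gives $(K/6-1)\log2\le C\varepsilon^2n$. This is the second property.

For the third, read a uniformly random pair $i\ne j$ at each step. The variable $X_iX_j\mathbf 1\{i,j\in B\}$ is subexponential with a universal constant, and its mean is $(h(h-1)-f(B))/(K(K-1))$. In round $r=1,2,\dots$, read $\lceil C4^r(K+\log(r/\delta))\rceil$ fresh pairs. By Bernstein's inequality and a union bound, with probability at least $1-\delta/(2r^2)$ the empirical means of all candidates are within $2^{-r}$ of their expectations.

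Stop as soon as one candidate leads all others by more than $2^{1-r}$, and return it. This strategy is correct with probability at least $1-\delta$ for every $\Sigma$. On our family, (5) shows that on the same event it has stopped once $2^{2-r}<\varepsilon/400$. Summing over the rounds gives the bound. ∎

## 4 Fixed-Budget Setting: Dimension Rejects for Correlation

The algorithm DR-C, shown in Figure 2, spends half of its budget on a pilot and divides the rest equally among about $\log_4K$ rounds. After each round, the rank allowed to the surviving family drops by a factor of four. Time steps then become four times cheaper, and the estimation error is halved.

> **Input:** budget $n$. Let $L=\lceil\log_4K\rceil$, $k_r=4^{L-r}$ and $t_r=\lfloor n/(80Lk_r)\rfloor$.
>
> Draw a pilot of length $\lfloor n/(2K)\rfloor$. Let $\mathcal G_0$ be the family of all candidates.
>
> For $r=0,\dots,L-1$:
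>
> (1) Run the subspace estimator on $\mathcal G_r$ for $t_r$ steps, and compute the scores.
>
> (2) List $\mathcal G_r$ by increasing score. Let $\mathcal G_{r+1}$ be the longest initial segment of rank at most $k_{r+1}$.
>
> **Output:** the only member of $\mathcal G_L$.

**Figure 2:** DR-C (Dimension Rejects for Correlation).

Round $r$ uses at most $40k_rt_r\le n/(2L)$ samples, so the budget is respected. Two distinct candidates have rank $2$, so $\mathcal G_L$ has exactly one member. If $n<2K$, the algorithm returns any candidate.

**Theorem 6.** *For every instance and every $n$, DR-C satisfies*
$$\mathbb P_\Sigma(\hat S\ne S^*)\le24K^3\exp\Big(-\frac{cn}{\overline{\mathrm H}\log K}\Big).$$

**Proof.** If $n<320LK$, the bound is trivial for a small enough $c$. So assume $n\ge320LK$.

For the analysis only, set $\eta_r=\sqrt{k_r/(4\overline{\mathrm H})}$, so that $\eta_{r+1}=\eta_r/2$. For $r<L$, the integer $k=k_{r+1}$ lies between $1$ and $K-1$, and $\eta_r^2=k/\overline{\mathrm H}\le\log^{-6}K$. Moreover,
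$$\frac k{\Delta_{k+1}^2}\le\sum_{j=2}^{k+1}\frac1{\Delta_j^2}<\overline{\mathrm H},$$
so $\eta_r<\Delta_{k+1}$. In other words,
$$\operatorname{rk}\mathcal F(\eta_r)\le k_{r+1}. \tag{6}$$
Let $\mathcal E$ be the event that the pilot is good and that $|\hat g-\tilde g|\le\eta_r/8$ on $\mathcal G_r\times\mathcal G_r$ in every round $r$.

**Step One: DR-C is correct on $\mathcal E$.** We show by induction that $\mathcal F(\eta_r)\subset\mathcal G_r$. This is clear for $r=0$. Suppose it holds for some $r<L$.

The candidates with score at most $3\eta_r/4$ form an initial segment of the list. By Lemma 2, this segment contains $\mathcal F(\eta_{r+1})$ and is contained in $\mathcal F(\eta_r)$. By (6) its rank is at most $k_{r+1}$, so all of it is kept. This completes the induction, and hence $S^*\in\mathcal G_L$.

**Step Two: $\mathcal E$ is likely.** By (2), the pilot fails to be good with probability at most $K^2e^{-cn/K}$. Since $k_r<4K$, we have $t_r\ge n/(160Lk_r)$, and so $t_r\eta_r^2\ge n/(640L\overline{\mathrm H})$. Each round uses fresh samples, so Theorem 1 applies conditionally on the past. Therefore
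$$\mathbb P(\mathcal E^c)\le K^2e^{-cn/K}+23LK^2\exp\Big(-\frac n{640C_0L\overline{\mathrm H}}\Big).$$
The claim follows from $L\le K\le\overline{\mathrm H}$ and $L\le2\log K$. ∎

By Theorem 4, only the constant $c$ in this exponent can be improved.

## 5 Fixed-Confidence Setting: Dimension Elimination for Correlation

The algorithm DE-C, shown in Figure 3, fixes the accuracy of each round in advance and lets the data determine the rank.

> **Input:** $\delta\in(0,1)$. Let $\eta_r=2^{-r}\log^{-3}K$ and $t_r=\lceil C_0\eta_r^{-2}\log(92K^2r^2/\delta)\rceil$.
>
> Draw a pilot of length $\lceil\log(2K^2/\delta)/\alpha(1.1)\rceil$. Let $\mathcal G_1$ be the family of all candidates.
>
> For $r=1,2,\dots$, as long as $|\mathcal G_r|>1$:
>
> (1) Run the subspace estimator on $\mathcal G_r$ for $t_r$ steps, and compute the scores.
>
> (2) Set $\mathcal G_{r+1}=\{B\in\mathcal G_r:U(B)\le3\eta_r/4\}$.
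>
> **Output:** the remaining candidate, or any candidate if none remains.

**Figure 3:** DE-C (Dimension Elimination for Correlation).

**Theorem 7.** *With probability at least $1-\delta$, DE-C outputs $S^*$ after at most*
$$C\sum_{k=2}^K\frac1{\Delta_k^2}\log\frac{K\log(e/\Delta_k)}\delta+CK\log^6K\,\log\frac K\delta=\tilde O(\mathrm{H_B})$$
*samples.*

**Proof.** By (2), the pilot is good with probability at least $1-\delta/2$. Given a good pilot and the past, Theorem 1 shows that round $r$ has error at most $\eta_r/8$, except with probability $\delta/(4r^2)$. These events hold together with probability at least $1-\delta$, and we work on their intersection.

**Step One: correctness.** By Lemma 2 and induction, every completed round $r$ gives
$$\mathcal F(\eta_{r+1})\subset\mathcal G_{r+1}\subset\mathcal F(\eta_r).$$
So $S^*$ always survives, and it is the only survivor once $\eta_r<\Delta_2$.

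**Step Two: cost.** The pilot and the first round use at most $CK\log^6K\log(K/\delta)$ samples.

A round $r\ge2$ is run only if $\operatorname{rk}\mathcal G_r\ge2$. Its cost is therefore covered by charging $80t_r$ to each index $k=2,\dots,\operatorname{rk}\mathcal G_r$. Since $\mathcal G_r\subset\mathcal F(2\eta_r)$, index $k$ is charged only when $\eta_r\ge\Delta_k/2$, which also forces $r\le1+\log_2(1/\Delta_k)$. Summing a geometric series, the total charge to $k$ is at most $C\Delta_k^{-2}\log(K\log(e/\Delta_k)/\delta)$. ∎

When $\mathrm{H_B}\ge K\log^6K$ and $\delta\le1/(K\log(e/\Delta_2))$, this bound is $O(\mathrm{H_B}\log(1/\delta))$. It then matches Theorem 3 up to a constant, for every sequence of gaps.

## 6 Discussion

Theorems 2, 6 and 7 show that the term $h/\alpha(R_{(h+1)})$ can be replaced, on all instances, by a sum in which each optimal arm has its own ratio. Example 2 shows that $\mathrm{H_B}$ can be much smaller still. Theorems 3–5 give lower bounds for adaptive strategies.

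On some instances the bounds of Liu and Bubeck have smaller logarithmic factors than ours. One can keep the better of the two guarantees at a constant cost. At fixed confidence, interleave SE-C and DE-C at level $\delta/2$, always advancing the one that has used fewer samples, and return the first answer. For a fixed budget, Lemma 7 gives such a combination.

Three limitations remain. First, our optimality statements are worst-case statements in terms of the gaps. We do not claim that $\mathrm{H_B}$ samples are necessary for every individual $\Sigma$. Second, the term $K\log^6K$ comes from the tails in the proof of Theorem 1, and we do not know whether it can be reduced to $K$. Third, like SR-C and SE-C, our algorithms enumerate candidates, so they are not computationally efficient for large $h$.

## Appendix A: Technical Lemmas

**Lemma 3.** *Let $0\le\eta<1$. If $\Delta(B)>\eta$, then some $A\in\mathcal F(\eta)$ has $g(A,B)>\eta$. In particular, $g(S^*,B)\ge\Delta_2$ for every $B\ne S^*$.*

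**Proof.** Put $\theta=(1+\eta)/(1-\eta)$. Then $g(A,B)\le\eta$ is equivalent to $w(B,A)\le\theta\,w(A,B)$.

Let $d'_{ij}=d_{ij}$ on $B^2$ and $d'_{ij}=\theta d_{ij}$ elsewhere, and define $f'$ and $w'$ from $d'$. For every candidate $A$,
$$f'(A)-f'(B)=\theta\,w(A,B)-w(B,A).$$
Since $\Delta(B)>\eta$, this is negative for some $A$, and hence for a minimizer $A$ of $f'$. For that minimizer, $g(A,B)>\eta$. For any candidate $A'$, minimality gives
$$w(A,A')\le w'(A,A')\le w'(A',A)\le\theta\,w(A',A),$$
so $A\in\mathcal F(\eta)$. The last claim follows because $\mathcal F(\eta)=\{S^*\}$ for $0\le\eta<\Delta_2$. ∎

**Lemma 4** (Rosenthal's inequality, with the constants of Pinelis, 1994). *For independent centered real random variables $Z_s$ and any $r\ge2$,*
$$\Big\|\sum_sZ_s\Big\|_r\le C\sqrt r\Big(\sum_s\mathbb EZ_s^2\Big)^{1/2}+Cr\Big(\sum_s\mathbb E|Z_s|^r\Big)^{1/r}.$$

**Lemma 5.** *Let $a\in[1/2,3/4]^K$. Suppose its $h$-th largest entry $a^+$ exceeds its $(h+1)$-th largest entry $a^-$. Then the optimal set of $\Sigma(a)$ consists of the $h$ arms with the largest loadings. Put $\gamma_i=a_i-a^-$ for $i\in S^*$ and $\gamma_i=a^+-a_i$ otherwise, with order statistics $\gamma_{(1)}\le\dots\le\gamma_{(K)}$. Then*
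$$\gamma_{(k)}/3\le\Delta_k\le2\gamma_{(k)}\qquad(2\le k\le K).$$

**Proof.** The first claim holds because $f(B)$ is strictly decreasing in each loading of $B$. Note that $7/16\le d_{ij}\le3/4$ for $i\ne j$. For $B\ne S^*$, put $\gamma(B)=\max_{j\notin B}a_j-\min_{i\in B}a_i>0$. We first show that
$$\gamma(B)/3\le\Delta(B)\le2\gamma(B).$$
For the lower bound, let $A$ result from exchanging the arms $i$ and $j$ that define $\gamma(B)$. Then
$$g(A,B)=\gamma(B)\,\frac{\sum_{\ell\in A\cap B}a_\ell}{\sum_{\ell\in A\cap B}(d_{i\ell}+d_{j\ell})}\ge\frac{\gamma(B)}3.$$
For the upper bound, take any candidate $A$ and a bijection $\pi:B\to A$ that fixes each arm of $A\cap B$. It maps $B^2\setminus A^2$ onto $A^2\setminus B^2$, and $a_{\pi(i)}\le a_i+\gamma(B)$. For distinct $i,\ell\in B$ we thus have
$$d_{i\ell}-d_{\pi(i)\pi(\ell)}\le\tfrac32\gamma(B),\qquad d_{i\ell}+d_{\pi(i)\pi(\ell)}\ge\tfrac78 .$$
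Summing gives $g(A,B)\le2\gamma(B)$.

Every $i\in B\triangle S^*$ has $\gamma_i\le\gamma(B)\le3\Delta(B)$. As in the proof of Theorem 2, $\operatorname{rk}\mathcal F(\eta)\le\max\{1,\#\{i:\gamma_i\le3\eta\}\}$. Hence $\Delta_k\ge\gamma_{(k)}/3$.

For the other direction, fix two arms with loadings $a^+$ and $a^-$. For each $i$ with $\gamma_i\le\gamma_{(k)}$, modify $S^*$ by exchanging $i$ with whichever of these two arms lies on the other side of $S^*$. The result $B$ has $\gamma(B)=\gamma_i$, so $B\in\mathcal F(2\gamma_{(k)})$. The exchanged pairs form a tree on at least $k$ arms. So the vectors $\mathbf 1_B-\mathbf 1_{S^*}$ span at least $k-1$ dimensions. They all sum to zero, so $\mathbf 1_{S^*}$ adds one more. ∎

**Lemma 6.** *Let $\Psi$ be symmetric, with zero diagonal and operator norm at most $1/10$. For $a\in[0,7/8]^K$, let $\mathbb P_a$ be the law of a run on $\Sigma(a)+\Psi$ of a strategy that uses at most $n$ samples. For all $a,a'\in[0,7/8]^K$ and every event $\mathcal E$ determined by the run,*
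$$\mathbb P_a(\mathcal E)\log\frac1{\mathbb P_{a'}(\mathcal E)}-\log2\le C\sum_i(a_i-a_i')^2\,\mathbb E_aN_i.$$

**Proof.** By data processing, the left side is at most $\mathrm{KL}(\mathbb P_a,\mathbb P_{a'})$. By the chain rule, it suffices to bound the divergence of one observation of a set $I$ of arms by $C\|a_I-a'_I\|^2$.

Given a standard Gaussian factor $Z$, we can generate $X_I$ from $\mathcal N(a_IZ,\Lambda)$, where $\Lambda$ is the restriction of $\operatorname{diag}(1-a_i^2)+\Psi$ to $I$. Define $\Lambda'$ from $a'$ in the same way. Both matrices have their eigenvalues in $[1/8,9/8]$. Revealing $Z$ can only increase the divergence, which is therefore at most
$$\tfrac12(a_I-a'_I)^\top\Lambda'^{-1}(a_I-a'_I)+\tfrac12\sum_\lambda(\lambda-1-\log\lambda).$$
Here $\lambda$ ranges over the eigenvalues of $\Lambda'^{-1/2}\Lambda\Lambda'^{-1/2}$, which lie in $[1/9,9]$. The first term is at most $4\|a_I-a'_I\|^2$. For the second, use $\lambda-1-\log\lambda\le9(\lambda-1)^2$ together with
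$$\sum_\lambda(\lambda-1)^2\le64\|\Lambda-\Lambda'\|_F^2\le256\|a_I-a'_I\|^2.\qquad∎$$

**Lemma 7.** *For $n\ge12K$ there is a strategy with budget $n$ that satisfies, on every instance,*
$$\mathbb P_\Sigma(\hat S\ne S^*)\le CK^3\exp\Big(-\frac{cn}{\min\{\overline{\mathrm H}\log K,\ \overline{\log}(K/h)\,\mathrm{H_C}\}}\Big).$$

**Proof.** Run SR-C and DR-C with budget $\lfloor n/3\rfloor$ each, and call their outputs $S_1$ and $S_2$. If they agree, return the common answer.

Otherwise, restrict attention to the $K'\in[3,2h]$ arms of $S_1\cup S_2$, and draw a fresh pilot of length $m=\lfloor n/(12h)\rfloor$ on them. If $\tilde{\mathcal D}(S_1,S_2)\notin(1/2,2)$, return the set that the pilot favors. If not, run the subspace estimator on $\{S_1,S_2\}$ for $\lfloor n/480\rfloor$ steps. Return $S_1$ if $\hat g(S_1,S_2)>0$, and $S_2$ otherwise. This comparison costs at most $n/3$ samples.

By (1) and Theorem 6, the probability that neither output is $S^*$ satisfies the stated bound. So suppose that $\{S_1,S_2\}=\{S^*,B\}$ with $B\neq S^*$. Write $R=\mathcal D(S^*,B)\ge R_{(h+1)}$ and $g=g(S^*,B)$. By Lemma 3, $g\ge\Delta_2$.

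A good pilot never favors $B$ by a factor of $2$. Apply (2) and Theorem 1 on the $K'$ arms, with $\eta=\min\{g,\log^{-3}K'\}$. Since $\log^6K'\le Ch$, the comparison errs with probability at most
$$CK^2\exp\big(-cn\min\{1/h,\ g^2\}\big).$$
The minimum is always at least $1/\overline{\mathrm H}$. If $R\le4$, it is also at least $c\,\alpha(R)/h\ge c/\mathrm{H_C}$.

If $R>4$, an error requires $\tilde{\mathcal D}(S^*,B)<2<\sqrt R$. This has probability zero when $R=\infty$. Otherwise some entry of the pilot is off by a factor of more than $R^{1/4}$. Since $\alpha(R^{1/4})\ge c\,\alpha(R)$, inequality (2) bounds this probability by $K^2e^{-cn/\mathrm{H_C}}$.

In every case, the comparison errs with probability at most $CK^2\exp(-cn/\min\{\overline{\mathrm H},\mathrm{H_C}\})$, which proves the lemma. ∎
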